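# Strong duality with attainment in $L_q$ for convex state-constrained control problems with smooth, uniformly convex velocity sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex relaxed control problems with multiple integrals, a first-order PDE system and state constraints, under a Slater condition. Suppose that the state is prescribed on a compact set containing the boundary, the velocity sets are uniformly convex, the data are of class $C^{1,1}$, and the loads belong to $BV\cap L_2$. We prove that the dual problem is solvable and that, in every solution, the multiplier of the state equation is a function in $L_q$ for some $q>1$. The dimensions are arbitrary and no radial structure is required. Pontryagin's principle then holds pointwise and without an $\varepsilon$. The conclusion can fail if $C^{1,1}$ is replaced by $C^{1,\beta}$, $\beta<1$, or if part of the boundary is free.

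**Keywords:** multidimensional control, state constraints, strong duality, regularity of multipliers, maximum principle.

## 1. Introduction

### 1.1. Problem formulation

Our subject is the relaxed problem $(\overline P)$ of Pickenhain (2002):

$$\bar J(x,\mu)=\int_\Omega\int_U f_0(t,x(t),v)\,d\mu_t(v)\,dt+A(x)\to\text{Min!},\qquad A(x)=\sum_{k=1}^{k_0}\int_\Omega f_k(t,x(t))\,d\alpha_k(t).\tag{1}$$

The state $x:\Omega\to\mathbb R^n$ is Lipschitz, and the generalized control $\mu=\{\mu_t\}$ is a measurable family of probability measures on $U$. They are subject to the *state equation*

$$Dx(t)=\int_U g(t,v)\,d\mu_t(v)\in\mathbb R^{n\times m}\quad\text{a.e. on }\Omega,\tag{2}$$

the *boundary condition*

$$x=\varphi\quad\text{on }\Gamma,\tag{3}$$

and the *state constraints*

$$h_l(t,x(t))\le0\quad\text{on }\Omega,\qquad l=1,\dots,l_0.\tag{4}$$

The velocity sets and the reduced integrand are

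$$G(t)=\operatorname{co}g(t,U),\qquad F(t,\xi,z)=\min\Big\{\int_U f_0(t,\xi,v)\,d\pi\ \Big|\ \int_U g(t,v)\,d\pi=z\Big\},\tag{5}$$

where $z\in G(t)$ and $\pi$ ranges over the probability measures on $U$. The standing assumptions are:

**(A1)** $\Omega\subset\mathbb R^m$, $m\ge2$, is a compact Lipschitz domain. The sets $\Gamma\subset\Omega$ and $U$ are compact and nonempty. The functions $f_0,f_k,g,h_l$ are continuous, and the $\alpha_k$ are finite signed Radon measures.

**(A2)** $F(t,\cdot,\cdot)$ and $h_l(t,\cdot)$ are convex. For $k\ge1$, $f_k(t,\cdot)$ is convex for $\alpha_k^+$-a.e. $t$ and concave for $\alpha_k^-$-a.e. $t$.

**(A3)** Some $\bar x\in C^1(\Omega)$ satisfies (3), and $D\bar x(t)\in\operatorname{int}G(t)$, $h_l(t,\bar x(t))<0$ for all $t$ and $l$.

### 1.2. Outline and main result

Pickenhain (2002) attaches to $(\overline P)$ a dual problem $(\overline D)$ whose variables are Radon measures, $\nu$ for (2) and $\sigma$ for (4). Theorem 3.2 of that paper asserts that the two optimal values agree. Its proof builds a maximizing sequence from the multipliers $y^\varepsilon\in L_q$ of the $\varepsilon$-maximum principle of Pickenhain and Wagner (2000). It does not decide whether the supremum is attained, or whether $\varepsilon$ can be removed while $y$ remains a function.

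We first show, by standard convex analysis, that (A1)–(A3) give strong duality with attainment in measures (Theorems 2.1 and 3.1). Our main result is Theorem 3.2. It assumes in addition that $\partial\Omega\subset\Gamma$, that the sets $G(t)$ are uniformly convex, that the data are $C^{1,1}$, and that the $\alpha_k$ have densities in $BV\cap L_2$. Its conclusions are:

- *every* dual solution has the form $\nu=y\,dt$, with a uniform bound for $y$ in $L_q(\Omega)$ for some $q>1$;
- the maximum principle holds with $\varepsilon=0$;
- $y$ is uniquely determined by $\sigma$.

The proof occupies Section 4. Section 5 shows that neither the $C^{1,1}$ condition on the velocity sets nor the condition on $\Gamma$ can be omitted. We do not determine the best $q$, and we do not claim that uniform convexity or the $BV$ condition is necessary.

The joint convexity in (A2) is stronger than the convexity of $f_0$ in $\xi$ assumed in Pickenhain (2002). Under that weaker assumption strong duality is false, see Example 5.4. The proof given there uses $\mu^*$ in place of $\mu$ when it estimates its term $S_2$. This is justified if $\nabla_\xi f_0$ does not depend on $v$, and in that case (A2) holds.

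For a scalar state and a Euclidean or Riemannian gradient bound, the multiplier is well understood. We mention Brezis (1972) for elastic–plastic torsion, and Feldman and McCann (2002), De Pascale, Evans and Pratelli (2004), Santambrogio (2009), Dweik (2016) and Dweik and Górny (2021) for transport densities.

For vector-valued states, Alvarez and Flores (2015) and Ciosmak (2021) obtain measures. Wagner (2009) states an unperturbed maximum principle for convex Dieudonné–Rashevsky problems; as far as we know, it addresses neither state constraints nor the regularity of all multipliers. Koch and Kristensen (2022) treat essentially smooth integrands, whose slope blows up at the constraint. The closest vectorial result known to us is that of Beck, Bulíček, Málek and Süli (2017). They obtain an $L_1$ flux for strictly monotone systems with bounded gradient and asymptotically radial structure, without state constraints. Theorem 3.2 requires neither radial structure nor a strictly convex cost. It allows state constraints and $t$-dependent velocity sets, and it gives higher integrability up to the boundary.

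Our proof tests the canonical equation with the state and with a second difference of the state, both weighted by a power of the multiplier. In the scalar Euclidean case this idea is due to De Pascale, Evans and Pratelli (2004); weighted second-order estimates and renormalization are also central in Beck et al. (2017). We apply it directly to an arbitrary optimal measure, using a commutator argument of the kind introduced by DiPerna and Lions (1989). Without radial structure the error terms have no sign, but they carry the small factor $q-1$ and can be absorbed.

### 1.3. Notations

The scalar product of matrices is $y:z$, and the divergence acts on rows. The total variation of a measure is $\|\cdot\|$. Target spaces are omitted from the names of function spaces. The symbol $\langle\cdot\rangle$ denotes the mean value with respect to $s$ over the unit ball of $\mathbb R^m$, so that $\langle s\rangle=0$. Positive constants $c,C$ depend only on the data, including $\bar x$.

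## 2. Comparison of minimal values

Call a Lipschitz function $x$ *admissible* if it satisfies (3), (4) and $Dx(t)\in G(t)$ a.e. By measurable selection in (5), problem $(\overline P)$ amounts to minimizing the convex functional

$$I(x)=\int_\Omega F(t,x,Dx)\,dt+A(x)\tag{6}$$

over the admissible states. These are uniformly Lipschitz, and $F$ is lower semicontinuous and bounded on bounded sets. The direct method therefore gives a minimizer. We denote the minimal value by $I^*$.

The conjugate of $F(t,\xi,\cdot)$ is the continuous function

$$\mathcal H(t,\xi,y)=\max_{v\in U}\,[\,y:g(t,v)-f_0(t,\xi,v)\,].$$

Near a point with $z\in\operatorname{int}G(t)$, the supremum in $F=\sup_y(y:z-\mathcal H)$ may be restricted to a bounded set of $y$. Hence $F$ is continuous at such points.

**THEOREM 2.1** *Assume* (A1)–(A3), *and let $x$ be admissible. There are admissible $x_j\in C^1(\Omega)$, equal to $\bar x$ near $\Gamma$ and with $Dx_j(t)\in\operatorname{int}G(t)$ everywhere, such that*

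$$x_j\to x\ \text{ uniformly},\qquad Dx_j\to Dx\ \text{ in }L_1,\qquad \limsup I(x_j)\le I(x).$$

*In particular, requiring $Dx$ to belong to a given Baire class does not change the infimum.*

*Proof.* Say that a state has margin $\delta$ if, for a.e. $t$, the closed ball of radius $\delta$ about its gradient lies in $G(t)$. For some $\delta_0>0$, the state $\bar x$ has margin $\delta_0$ and $h_l(t,\bar x)\le-\delta_0$.

Put $w=x-\bar x$ and fix $\kappa\in(0,1)$. The state $x_\kappa=\bar x+(1-\kappa)w$ has margin $\kappa\delta_0$, satisfies (4) strictly, and $I(x_\kappa)\le(1-\kappa)I(x)+\kappa I(\bar x)$.

Next we cut off near $\Gamma$. Let

$$\chi_i=\min\{1,(2+i^{-1}\log\operatorname{dist}(\cdot,\Gamma))^+\},\qquad \tilde w_i=(1-\kappa)\chi_iw.$$

Since $|w|\le C\operatorname{dist}(\cdot,\Gamma)$, we have $|w||D\chi_i|\le C/i$. Thus $\bar x+\tilde w_i$ has margin $\kappa\delta_0/2$ for large $i$. It tends to $x_\kappa$ uniformly and in $W^1_1$, because $Dw=0$ a.e. on $\Gamma$.

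Finally we mollify $\tilde w_i$. Take a finite smooth partition of unity and, on each patch, a kernel of radius $\varepsilon$ supported in a cone, so that only points of $\Omega$ are used. Combine the mollifications by the partition of unity. The result vanishes near $\Gamma$ and converges to $\tilde w_i$ uniformly and in $W_1^1$. Its gradient at $t$ is, up to $O(\varepsilon)$, an average of values of $D\tilde w_i$ within distance $\varepsilon$ of $t$. The convex sets $G(t)-D\bar x(t)$ depend uniformly continuously on $t$, so a margin $\kappa\delta_0/4$ remains at every point.

With this fixed margin $F$ is uniformly continuous, so $I$ passes to the limit in both approximations. The strict inequalities (4) persist. A diagonal sequence with $\kappa\to0$ has the required properties. ■

## 3. Duality theorems

### 3.1. Strong duality with attainment in measures

**DEFINITION 3.1** *Let $X_0$ be the set of $(x,z)\in C^1(\Omega)\times C^0(\Omega)$ with $x=\varphi$ on $\Gamma$ and $z(t)\in G(t)$ for all $t$. For a matrix-valued Radon measure $\nu$ and nonnegative Radon measures $\sigma=(\sigma_l)$ on $\Omega$, put*

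$$\Phi(x,z,\nu,\sigma)=\int_\Omega F(t,x,z)\,dt+A(x)+\int_\Omega(Dx-z):d\nu+\sum_l\int_\Omega h_l(t,x)\,d\sigma_l.\tag{7}$$

*The dual problem $(\overline D)$ is*

$$L(\nu,\sigma)=\inf_{(x,z)\in X_0}\Phi(x,z,\nu,\sigma)\to\text{Max!}\tag{8}$$

**THEOREM 3.1** *Under* (A1)–(A3) *we have $\min(\overline P)=\max(\overline D)$. The solutions of $(\overline D)$ satisfy $\|\nu\|+\|\sigma\|\le C$. Every maximizing sequence is bounded, and its weak\* cluster points are solutions.*

*Proof.* Apply Theorem 2.1 to a minimizer and insert $(x_j,Dx_j)$ into (7). This gives $L\le I^*$. For continuous $e$ and $e'=(e_l')$ let

$$V(e,e')=\inf\Big\{\int_\Omega F(t,x,z)\,dt+A(x)\ \Big|\ (x,z)\in X_0,\ Dx-z=e,\ h_l(\cdot,x)\le e_l'\Big\}.$$

The function $V$ is convex, and $V(0)=I^*$ by Theorem 2.1. The choice $(\bar x,D\bar x-e)$ shows that it is bounded above near $0$. It therefore has a subgradient $-(\nu,\sigma)$ at $0$, see Ekeland and Temam (1976, Chapter I). As $V$ is nonincreasing in $e'$, we have $\sigma\ge0$. The subgradient inequality at $e=Dx-z$, $e_l'=h_l(\cdot,x)$ gives $\Phi\ge I^*$ on $X_0$. Hence $L(\nu,\sigma)=I^*$.

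For arbitrary dual variables, the pairs $(\bar x,D\bar x-e)$ with $|e|\le\delta_0$ give

$$L(\nu,\sigma)\le C-\delta_0(\|\nu\|+\|\sigma\|).\tag{9}$$

The remaining assertions follow from (9) and the weak\* upper semicontinuity of $L$. ■

**REMARK 3.1** Problem (8) is the dual problem of Pickenhain (2002), with $\mu$ eliminated by (5), except that there $x$ is also confined to a large ball. This changes neither the bound $L\le I^*$, nor (9), nor the set of solutions. Indeed, suppose $\Phi\ge I^*$ on the ball, and let $(x,z)\in X_0$. For small fixed $\kappa>0$, the points $(1-\kappa)(x_j,Dx_j)+\kappa(x,z)$ lie in the ball. Convexity gives $I^*\le(1-\kappa)I(x_j)+\kappa\Phi(x,z,\nu,\sigma)$, and so $\Phi(x,z,\nu,\sigma)\ge I^*$.

### 3.2. Strong duality with attainment in $L_q$

**THEOREM 3.2** *Assume* (A1)–(A3) *and the following.*

**(B1)** *$\partial\Omega\subset\Gamma$.*

**(B2)** *$G(t)=\{z\mid H(t,z)\le0\}$, where $H\in C^{1,1}_{\rm loc}(\mathbb R^m\times\mathbb R^{n\times m})$ and, for some $c_0>0$, the function $H(t,z)-c_0|z|^2$ is convex in $z$ for all $t\in\Omega$.*

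**(B3)** *$F$, the $h_l$ and the $f_k$ with $k\ge1$ extend to $C^{1,1}_{\rm loc}$ functions on the whole space, the extension of $F$ being convex in $(\xi,z)$ for $t\in\Omega$. Moreover $\alpha_k=a_k\,dt$ with $a_k\in BV(\operatorname{int}\Omega)\cap L_2(\Omega)$.*

*Then there are $q\in(1,\frac m{m-1})$ and $C$, depending only on the data, with the following properties.*

**(a)** *Every solution $(\nu,\sigma)$ of $(\overline D)$ satisfies $\nu=y\,dt$ with $\|y\|_{L_q(\Omega)}\le C$. In particular,*

$$\min(\overline P)=\max\{L(y\,dt,\sigma)\mid y\in L_q(\Omega),\ \sigma\ge0\}.$$

**(b)** *Every such solution and every minimizer $(x^*,\mu^*)$ satisfy the maximum condition*

$$\int_U[\,y(t):g(t,v)-f_0(t,x^*(t),v)\,]\,d\mu_t^*(v)=\mathcal H(t,x^*(t),y(t))\quad\text{a.e.},\tag{10}$$

*the canonical equation*

$$\int_\Omega\Big[y:D\zeta+\Big(F_\xi(t,x^*,Dx^*)+\sum_ka_kf_{k,\xi}(t,x^*)\Big)\cdot\zeta\Big]dt+\sum_l\int_\Omega h_{l,\xi}(t,x^*)\cdot\zeta\,d\sigma_l=0\tag{11}$$

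*for all $\zeta\in W^1_{q/(q-1)}(\Omega)$ vanishing on $\Gamma$, and the complementarity condition*

$$\operatorname{supp}\sigma_l\subset\{t\mid h_l(t,x^*(t))=0\}.\tag{12}$$

**(c)** *Two solutions of $(\overline D)$ with the same $\sigma$ coincide. If some minimizer satisfies* (4) *strictly, then $(\overline D)$ has exactly one solution, and every maximizing sequence converges to it weakly\*.*

If $f_0(t,\cdot,\cdot)$ is continuously differentiable, then $F_\xi(t,x^*,Dx^*)=\int_Uf_{0,\xi}(t,x^*,v)\,d\mu_t^*$ a.e. The reason is that $\int_Uf_0(t,\xi,v)\,d\mu_t^*-F(t,\xi,Dx^*(t))$ is nonnegative and vanishes at $\xi=x^*(t)$. Thus (10)–(12) give conditions (45)–(47) of Pickenhain (2002) with $\varepsilon=0$, for all sufficiently large Sobolev exponents.

**COROLLARY 3.1** *Assume the hypotheses of Theorem 3.2, but no convexity or concavity of the $f_k$, $k\ge1$. Then every minimizer satisfies* (10)–(12) *with some $\sigma\ge0$ and some $y\in L_q$, $q>1$.*

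*Proof.* Compare $x^*$ with $x^*+\kappa(x-x^*)$ for admissible $x$, use the convexity of $F$, and let $\kappa\downarrow0$. This shows that $(x^*,\mu^*)$ remains optimal when $A$ is replaced by its linearization at $x^*$. The linearization has the density $\sum_ka_kf_{k,\xi}(\cdot,x^*)\in BV\cap L_2$, so Theorem 3.2 applies. ■

## 4. Proof of the main theorem

Fix a minimizer, with state $x$, and a solution $(\nu,\sigma)$ of $(\overline D)$. Let $x_j$ be given by Theorem 2.1. By (B1) the set $O=\Omega\setminus\Gamma$ is open in $\mathbb R^m$. Put

$$w=x-\bar x,\qquad y_0=F_z(\cdot,x,Dx),\qquad p_l=h_{l,\xi}(\cdot,x),$$

$$b_1=\sum_ka_kf_{k,\xi}(\cdot,x),\qquad b=F_\xi(\cdot,x,Dx)+b_1.$$

Then $y_0\in L_\infty$, $p_l$ is continuous, $b_1\in BV$ and $b\in L_2$.

We use a regularized distance (Stein, 1970, Chapter VI, Theorem 2). After multiplication by a constant, this is a function $\rho\in C^\infty(O)$ with

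$$c\operatorname{dist}(\cdot,\Gamma)\le\rho\le\min\{1,\operatorname{dist}(\cdot,\Gamma)\},\qquad|D\rho|\le1,\qquad|D^2\rho|\le C/\rho.$$

We extend it by zero outside $O$.

### 4.1. First-order conditions

The function $Z$ in the next lemma replaces $Dx$ on the singular part of $\nu$. It plays the role of the tangential gradient in Bouchitté and Buttazzo (2001).

**LEMMA 4.1** *Condition* (12) *holds. There are a measure $\lambda\ge0$ concentrated on $O$, with $\|\lambda\|\le C$, and a Borel function $Z$ with $H(t,Z(t))=0$, such that $N=H_z(\cdot,Z)$ satisfies*

$$\nu=y_0\,dt+N\lambda,\qquad Dx_j\to Z\ \text{ in }L_2(\lambda),\tag{13}$$

$$\operatorname{div}(N\lambda+y_0)=b+\sum_lp_l\sigma_l\quad\text{in }O,\tag{14}$$

$$N:(Z-D\bar x)\ge c,\qquad p_l\cdot w\ge c\ \text{ on }\operatorname{supp}\sigma_l.\tag{15}$$

*Proof.* We suppress $(\nu,\sigma)$ in $\Phi$. The inequalities $I^*\le\Phi(x_j,Dx_j)\le I(x_j)\to I^*$ give $\int h_l(t,x)\,d\sigma_l=0$, which is (12). By convexity, $p_l\cdot w\ge-h_l(t,\bar x)\ge c$ on $\operatorname{supp}\sigma_l$.

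For $\zeta\in C_c^1(O)$ and $\kappa\in\mathbb R$ we have $\Phi(x_j+\kappa\zeta,Dx_j)\ge I^*$. Letting $j\to\infty$ and differentiating at $\kappa=0$ gives (14).

Put $\nu_1=\nu-y_0\,dt$. For a continuous selection $z$ of $G$ and $0<\kappa<1$,

$$0\le\Phi(x_j,Dx_j+\kappa(z-Dx_j))-I^*=o(1)-\kappa\int(z-Dx_j):d\nu_1+O(\kappa^2)$$

as $j\to\infty$. Hence $\limsup_j\int(z-Dx_j):d\nu_1\le0$. This extends to Borel selections: approximate them in $L_1(|\nu_1|)$ by continuous functions and project onto $G(t)$.

Choose a Borel version of $d\nu_1/d|\nu_1|$ of norm one, and let $Z(t)$ be the unique point of $\partial G(t)$ at which it is an outer normal. By (B2),

$$N:(Z-z)\ge c_0|Z-z|^2-H(t,z)\qquad\text{for all }z.\tag{16}$$

Taking $z=D\bar x$ gives the first inequality in (15), and thus $c\le|N|\le C$. Consequently $N$ is a positive multiple of $d\nu_1/d|\nu_1|$, and $\nu_1=N\lambda$ with $\|\lambda\|\le C$.

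Taking $z=Dx_j$ in (16) yields

$$c_0\limsup_j\int|Z-Dx_j|^2\,d\lambda\le\limsup_j\int(Z-Dx_j):d\nu_1\le0.$$

On $\Gamma$ we have $Dx_j=D\bar x\ne Z$, so $\lambda(\Gamma)=0$. ■

*Test functions.* We shall use equations of the form $\operatorname{div}(\gamma N\lambda+y_1)=\pi$ in $O$, where $\gamma$ and $y_1$ are bounded and $\pi$ is a Radon measure on $O$ with $\int\rho\,d|\pi|<\infty$.

Such an equation may be tested with any $\zeta\in C^1(O)$ for which $D\zeta$ and $\zeta/\rho$ are bounded. To see this, multiply $\zeta$ by $\chi(i\rho)$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. Then let $i\to\infty$ by dominated convergence.

It may also be tested with $w$, provided $Dx$ is read as $Z$ in the term containing $N\lambda$. This follows from (13), since $x_j-\bar x\in C_c^1(O)$ and $|x_j-\bar x|\le C\rho$.

### 4.2. A second-order estimate

For $0<r\le\frac12$ and $|s|\le1$ let $T_{r,s}(t)=t+r\rho(t)s$. This is a bi-Lipschitz map of $\mathbb R^m$ onto itself which fixes the complement of $O$. It is therefore a diffeomorphism of $O$, with Jacobian $1+rs\cdot D\rho\in[\frac12,\frac32]$. For $t\in O$ and $0<\varepsilon<\rho(t)$ define

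$$x^r=\langle x\circ T_{r,s}\rangle,\qquad \operatorname{osc}(t,\varepsilon)=\big\langle|Dx(t+\varepsilon s)-Z(t)|^2\big\rangle^{1/2},$$

$$\omega(t,\varepsilon)=1+\frac{\rho(t)}\varepsilon\operatorname{osc}(t,\varepsilon),\qquad\omega_r(t)=\omega(t,r\rho(t)).$$

**LEMMA 4.2** *We have $x^r\in C^1(O)$, the functions $Dx^r$ and $(x^r-\bar x)/\rho$ are bounded, and*

$$N:(Z-Dx^r)\ge r^2(c\,\omega_r^2-C)\quad\text{on }O,\tag{17}$$

$$|x^r-x|\le\rho\int_0^ru\,\omega_u\,du\quad\text{on }O,\tag{18}$$

$$p_l\cdot(x^r-x)\le Cr^2\quad\text{on }\operatorname{supp}\sigma_l,\tag{19}$$

$$\int_O[\,y_0:D(x^r-x)+b\cdot(x^r-x)\,]\,dt\le Cr^2.\tag{20}$$

*Proof.* The mean $\langle x(t+\varepsilon s)\rangle$ is continuously differentiable in $(t,\varepsilon)$ for $\varepsilon>0$. Its $t$-derivative is $\langle Dx(t+\varepsilon s)\rangle$. Its $\varepsilon$-derivative equals $\langle(Dx(t+\varepsilon s)-Z(t))s\rangle$ and has norm at most $\operatorname{osc}(t,\varepsilon)$. This proves the first assertions and, by integration in $\varepsilon$, also (18).

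Fix $t\in O$ and write $\tau=T_{r,s}(t)$ and $\operatorname{osc}=\operatorname{osc}(t,r\rho(t))$. The chain rule gives

$$|Dx^r(t)-\langle Dx(\tau)\rangle|\le r\operatorname{osc}.$$

For a.e. $s$ we have $H(\tau,Dx(\tau))\le0$. Since $H$ is $C^{1,1}$, it follows that

$$H(t,Dx(\tau))\le-r\rho(t)\,H_t(t,Z(t))\cdot s+Cr|Dx(\tau)-Z(t)|+Cr^2.$$

Insert $z=Dx(\tau)$ into (16) and take the mean. The term linear in $s$ drops out, and we obtain

$$N:(Z-Dx^r)\ge c_0\operatorname{osc}^2-Cr\operatorname{osc}-Cr^2.$$

Since $\operatorname{osc}=r(\omega_r-1)$, this implies (17).

By (12) and (A3), $\operatorname{supp}\sigma_l\subset O$. For $t$ in this support,

$$0\ge h_l(\tau,x(\tau))\ge r\rho(t)\,h_{l,t}(t,x(t))\cdot s+p_l(t)\cdot(x(\tau)-x(t))-Cr^2.$$

The mean of this inequality is (19).

For (20) we treat $F$ and $b_1$ separately. By convexity of the extension of $F$, the contribution of $y_0$ and $F_\xi$ is at most

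$$\Big\langle\int_OF\big(t,x\circ T_{r,s},D(x\circ T_{r,s})\big)\,dt\Big\rangle-\int_OF(t,x,Dx)\,dt.$$

The substitution $\tau=T_{r,s}(t)$ turns the inner integral into

$$\int_O\frac{F\big(t,\,x(\tau),\,Dx(\tau)(\mathrm{Id}+r\,s\otimes D\rho(t))\big)}{1+r\,s\cdot D\rho(t)}\,d\tau.$$

On the segment from $t$ to $\tau$ we have $\rho\ge\rho(t)/2$. Hence, uniformly on $O$,

$$D\rho(t)=D\rho(\tau)+O(r),\qquad t=\tau-r\rho(\tau)s+O(r^2).$$

The integrand is therefore $F(\tau,x(\tau),Dx(\tau))$, plus a term linear in $s$, plus $O(r^2)$. So the contribution of $F$ is at most $Cr^2$.

The remaining contribution is

$$\int_Ob_1\cdot(x^r-x)\,dt=\int_0^r\Big\langle\int_O\tilde b(t)\cdot Dx(T_{u,s}(t))\,s\,dt\Big\rangle du,\qquad\tilde b=\rho b_1\in BV(O).$$

We have $\|\tilde b\circ T_{u,s}-\tilde b\|_{L_1(O)}\le2u\,|D\tilde b|(O)$. For smooth functions this follows by differentiating in $u$, and in general by strict approximation in $BV$. Replacing $\tilde b$ by $(\tilde b\circ T_{u,s})\det DT_{u,s}$ thus changes the inner integral by $O(u)$. After this replacement it equals $\int_O\tilde b\cdot Dx\,s\,d\tau$, which has mean zero. This proves (20). ■

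For a bounded Borel function $\gamma\ge1$ put

$$E(\gamma)=\sup_{0<r\le1/2}\int_O\gamma\,\omega_r^2\,d\lambda.$$

**LEMMA 4.3** *We have $E(1)\le C$, and hence $E(\gamma)<\infty$. Moreover, for each $\gamma$ there are a sequence $\varepsilon\to0$ and a function $\bar\omega$ such that $\omega(\cdot,2\varepsilon)\rightharpoonup\bar\omega$ in $L_2(K,\lambda)$ for every compact $K\subset O$, and*

$$\int_O\gamma\,\bar\omega^2\,d\lambda\le2E(\gamma).\tag{21}$$

*Proof.* Test (14) with $x-x^r=w-(x^r-\bar x)$. By (19) and (20),

$$\int N:(Z-Dx^r)\,d\lambda=\int_O[\,y_0:D(x^r-x)+b\cdot(x^r-x)\,]\,dt+\sum_l\int p_l\cdot(x^r-x)\,d\sigma_l\le Cr^2.$$

Now (17) gives $E(1)\le C$.

For small $\kappa>0$ let $K_\kappa=\{\rho\ge2\kappa\}$. The substitution $\varepsilon=r\rho(t)$ and Fubini's theorem give

$$\int_{\kappa^2}^{\kappa}\int_{K_\kappa}\gamma\,\omega(t,\varepsilon)^2\,d\lambda\,\frac{d\varepsilon}\varepsilon\le\int_{\kappa^2}^{1/2}\int_O\gamma\,\omega_r^2\,d\lambda\,\frac{dr}r\le2E(\gamma)\log\frac1\kappa.$$

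So for some radius in $[\kappa^2,\kappa]$, which we call $2\varepsilon$, the inner integral on the left is at most $2E(\gamma)$. Let $\kappa\to0$ and take a weak limit of $1_{K_\kappa}\omega(\cdot,2\varepsilon)$ in $L_2(\gamma\lambda)$. ■

### 4.3. Renormalization of the canonical equation

Let $\eta$ be a smooth even probability density which is positive exactly on the open unit ball. A subscript $\varepsilon$ on a function or measure denotes convolution with $\eta_\varepsilon=\varepsilon^{-m}\eta(\cdot/\varepsilon)$.

Let $\theta(t)=\lim_{\varepsilon\to0}\lambda(B(t,\varepsilon))/|B(t,\varepsilon)|$. By the differentiation theorem for measures (Ambrosio, Fusco and Pallara, 2000, Section 2.4), the absolutely continuous part of $\lambda$ is $\theta\,dt$, and $\theta=\infty$ almost everywhere with respect to the singular part. Moreover,

$$\lambda_\varepsilon(t+\varepsilon s)\to\theta(t)\qquad\text{for $\lambda$-a.e. }t\text{ and all }|s|<1.\tag{22}$$

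Indeed, this holds at the Lebesgue points of $\theta$ at which the singular part has density zero. It also holds where $\theta=\infty$, because $\eta$ is bounded below near $s$.

Put $\hat N=H_z(\cdot,Dx)\in L_\infty$. For $2\varepsilon<\rho(t)$ and $|\tau-t|<\varepsilon$ we have

$$\varepsilon^{-1}|\hat N_\varepsilon(\tau)-N(t)|+|D\hat N_\varepsilon(\tau)|+|Dy_{0,\varepsilon}(\tau)|\le C\,\frac{\omega(t,2\varepsilon)}{\rho(t)}.\tag{23}$$

To see this, subtract the constants $N(t)$ and $F_z(t,x(t),Z(t))$ from $\hat N$ and $y_0$ before convolving. On $B(t,2\varepsilon)$ both differences are bounded by $C(\varepsilon+|Dx-Z(t)|)$.

Let $0<\delta\le1$, and let $\Lambda\in C^1[0,\infty)$ satisfy

$$\Lambda=1\text{ on }[0,1/\delta],\qquad0\le u\Lambda'(u)\le\delta\Lambda(u),\qquad\Lambda\text{ is constant near }\infty.\tag{24}$$

Put $\gamma=\Lambda(\theta)$, which is also defined where $\theta=\infty$. *From now on, all constants are independent of $\delta$ and $\Lambda$.*

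**LEMMA 4.4** *There are finite measures $\sigma_l'\ge0$ supported in $\operatorname{supp}\sigma_l$ and a Borel function $e$ such that*

$$\operatorname{div}\big((\gamma-1)N\lambda\big)=\gamma e\lambda+\sum_lp_l\sigma_l'\quad\text{in }O,\tag{25}$$

$$\int_O\gamma\rho^2|e|^2\,d\lambda\le C\big(1+\delta^2E(\gamma)\big).\tag{26}$$

*Proof.* Let $\psi(u)=u(\Lambda(u)-1)$. Its derivative is bounded and continuous on $[0,\infty]$ and vanishes on $[0,1/\delta]$. By (24),

$$0\le\psi'(u)\le2\Lambda(u)\min\{1,\delta u\},\qquad0\le u\psi'(u)-\psi(u)\le\delta u\Lambda(u).\tag{27}$$

Mollify (14) and apply the chain rule. On each compact subset of $O$ we get, for small $\varepsilon$,

$$\operatorname{div}\big(\psi(\lambda_\varepsilon)\hat N_\varepsilon\big)=\psi'(\lambda_\varepsilon)\Big[R^\varepsilon+b_\varepsilon+\sum_l(p_l\sigma_l)_\varepsilon\Big]+Y^\varepsilon,\tag{28}$$

where

$$R^\varepsilon=\operatorname{div}\big(\lambda_\varepsilon\hat N_\varepsilon-(N\lambda)_\varepsilon\big),$$

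$$Y^\varepsilon=\big(\psi(\lambda_\varepsilon)-\lambda_\varepsilon\psi'(\lambda_\varepsilon)\big)\operatorname{div}\hat N_\varepsilon-\psi'(\lambda_\varepsilon)\operatorname{div}y_{0,\varepsilon}.$$

We pass to the limit term by term along the sequence of Lemma 4.3, taking subsequences where necessary. Let $\chi\in C_c(O)$, and let $K\subset O$ be a compact neighbourhood of its support.

*The left side.* By Fubini's theorem,

$$\int\chi\,\psi(\lambda_\varepsilon)\hat N_\varepsilon\,d\tau=\int_K\int\eta(s)\big[\chi\,(\Lambda(\lambda_\varepsilon)-1)\hat N_\varepsilon\big](t+\varepsilon s)\,ds\,d\lambda(t).$$

By (23), replacing $\hat N_\varepsilon(t+\varepsilon s)$ by $N(t)$ causes an error tending to zero. By (22) and dominated convergence, the limit is $\int\chi(\gamma-1)N\,d\lambda$.

*The commutator.* We have

$$R^\varepsilon(\tau)=\int\operatorname{div}_\tau\big[\eta_\varepsilon(\tau-t)(\hat N_\varepsilon(\tau)-N(t))\big]\,d\lambda(t).$$

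For fixed $t$, the integrand is supported in $|\tau-t|\le\varepsilon$ and has integral zero in $\tau$. By (23) it is bounded by $C\varepsilon^{-m}\omega(t,2\varepsilon)/\rho(t)$. Hence

$$\Big|\int\chi\,\psi'(\lambda_\varepsilon)R^\varepsilon d\tau\Big|\le C\int_K\frac{\omega(t,2\varepsilon)}{\rho(t)}\Big\langle\big|[\chi\psi'(\lambda_\varepsilon)](t+\varepsilon s)-\chi(t)\psi'(\theta(t))\big|\Big\rangle d\lambda(t).\tag{29}$$

The first factor is bounded in $L_2(K,\lambda)$. The second tends to zero in that space by (22). So this term vanishes in the limit.

*The state constraints.* The measures $\psi'(\lambda_\varepsilon)\sigma_{l,\varepsilon}\,d\tau$ converge weakly\* to some $\sigma_l'$ with $0\le\sigma_l'\le(\sup\psi')\sigma_l$. Since $p_l$ is continuous, $\psi'(\lambda_\varepsilon)(p_l\sigma_l)_\varepsilon$ converges to $p_l\sigma_l'$.

*The term with $b$.* It converges locally in $L_1$ to $\psi'(\theta)b$. We may write $\psi'(\theta)b\,dt=\gamma e_1\lambda$, where $|e_1|\le2|b|/\theta$ on $\{1\le\theta<\infty\}$ and $e_1=0$ elsewhere. Since (24) implies $\Lambda(u)\le u$ for $u\ge1$,

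$$\int\gamma|e_1|^2\,d\lambda\le4\int_{\{\theta\ge1\}}\frac{\Lambda(\theta)}\theta\,|b|^2\,dt\le C.$$

*The remainder.* By (27) and (23), for $\chi\ge0$,

$$\int\chi|Y^\varepsilon|\,d\tau\le C\delta\int_K\frac{\omega(t,2\varepsilon)}{\rho(t)}\int\eta(s)[\chi\Lambda(\lambda_\varepsilon)](t+\varepsilon s)\,ds\,d\lambda(t).$$

The inner integral converges to $\chi\gamma$ strongly in $L_2(K,\lambda)$, while $\omega(\cdot,2\varepsilon)$ converges weakly. So the right side tends to $C\delta\int\chi\gamma\bar\omega\rho^{-1}d\lambda$. Thus $Y^\varepsilon d\tau$ has a local weak\* limit of the form $\gamma e_2\lambda$, with $\rho|e_2|\le C\delta\bar\omega$.

Setting $e=e_1+e_2$ gives (25), and (26) follows from (21). ■

### 4.4. Completion of the proof

*Proof of* (a). Write

$$E=E(\gamma),\qquad S=\int\gamma\,d\lambda,\qquad M^2=\int\gamma\rho^2|e|^2\,d\lambda.$$

First test (25) with $w$. By (15), the bound $|w|\le C\rho$ and the Cauchy–Schwarz inequality,

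$$c\,(S-\|\lambda\|)+c\,\|\sigma'\|\le-\int\gamma\,e\cdot w\,d\lambda\le CM\sqrt S.$$

Therefore

$$S+\|\sigma'\|\le C(1+M^2).\tag{30}$$

Next test (25) with $x-x^r$:

$$\int(\gamma-1)\,N:(Z-Dx^r)\,d\lambda=\int\gamma\,e\cdot(x^r-x)\,d\lambda+\sum_l\int p_l\cdot(x^r-x)\,d\sigma_l'.$$

By (18) and Minkowski's inequality, $(x^r-x)/\rho$ has norm at most $r^2\sqrt E$ in $L_2(\gamma\lambda)$. Using (17) and (19) and dividing by $r^2$, we find

$$c\int(\gamma-1)\,\omega_r^2\,d\lambda\le CS+M\sqrt E+C\|\sigma'\|.$$

Add the estimate $E(1)\le C$, take the supremum over $r$, and use (30). As $E$ is finite, this gives $E\le C(1+M^2)$. By (26),

$$E\le C_1(1+\delta^2E),$$

where $C_1$ depends only on the data. Fix $\delta<1/(m-1)$ with $C_1\delta^2\le\frac12$. Since $\omega_r\ge1$, we conclude that

$$\int\Lambda(\theta)\,d\lambda\le E\le2C_1\qquad\text{for every $\Lambda$ satisfying (24).}\tag{31}$$

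For $i>2/\delta$ choose $\chi_i\in C_c((1/\delta,\infty))$ with $0\le\chi_i\le1$ and $\chi_i=1$ on $[2/\delta,i]$. The function

$$\Lambda(u)=\exp\Big(\delta\int_0^u\chi_i(u')\,\frac{du'}{u'}\Big)$$

satisfies (24) and is at least $(\delta\min\{u,i\}/2)^\delta$. Letting $i\to\infty$ in (31) gives $\int\theta^\delta\,d\lambda\le C$.

Since $\theta=\infty$ on the singular part of $\lambda$, that part is zero. Hence $\lambda=\theta\,dt$ and $\int\theta^{1+\delta}dt\le C$. By (13), assertion (a) holds with $q=1+\delta$.

*Proof of* (b). The sequence $Dx_j$ converges to $Z$ in $L_2(\theta\,dt)$ and to $Dx$ in $L_1$. So $Z=Dx$ a.e. on $\{\theta>0\}$, and

$$y=F_z(t,x,Dx)+\theta H_z(t,Dx),\qquad\theta\ge0,\qquad\theta H(t,Dx)=0\quad\text{a.e.}\tag{32}$$

Therefore $Dx(t)$ maximizes the concave function $z\mapsto y(t):z-F(t,x(t),z)$ on $G(t)$. The maximal value is $\mathcal H(t,x(t),y(t))$. An optimal control attains the minimum in (5) for a.e. $t$, and (10) follows.

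Equation (14) is (11) for $\zeta\in C_c^\infty(O)$. Since $q/(q-1)>m$, every $\zeta\in W^1_{q/(q-1)}(\Omega)$ vanishing on $\Gamma$ is a limit of such functions, in norm and hence uniformly. This proves (11). Condition (12) is part of Lemma 4.1.

*Proof of* (c). Consider two solutions with the same $\sigma$. Represent them as in (32) with the same minimizer $x$ and with densities $\theta^1,\theta^2$. By (14), $\vartheta=\theta^1-\theta^2$ satisfies $\operatorname{div}(\vartheta\hat N)=0$ in $O$.

Now take $Z=Dx$ and $N=\hat N$. Since $|\vartheta|\le\theta^1+\theta^2$, the bound $E(1)\le C$, and with it the rest of Lemma 4.3, holds for the measure $|\vartheta|\,dt$. Almost everywhere,

$$\operatorname{div}(|\vartheta_\varepsilon|\hat N_\varepsilon)=\operatorname{sgn}(\vartheta_\varepsilon)\,\operatorname{div}\big(\vartheta_\varepsilon\hat N_\varepsilon-(\vartheta\hat N)_\varepsilon\big).$$

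At Lebesgue points with $\vartheta(t)\ne0$ we have $\operatorname{sgn}\vartheta_\varepsilon(t+\varepsilon s)\to\operatorname{sgn}\vartheta(t)$. Estimate (29), with $\operatorname{sgn}$ in place of $\psi'$ and $|\vartheta|\,dt$ as the measure on the right, shows that the right side tends to zero in distributions. Hence $\operatorname{div}(|\vartheta|\hat N)=0$ in $O$. Testing with $w$ and using (15) gives $c\int|\vartheta|\,dt\le0$. So the two solutions coincide.

If some minimizer satisfies (4) strictly, then (12) forces $\sigma=0$. The solution is then unique, and Theorem 3.1 gives the convergence of maximizing sequences. ■

## 5. Examples

In the first three examples $n=1$, $f_0=0$, $\varphi=\bar x=0$ and $A(x)=\int ax\,dt$ with smooth $a$, and there are no state constraints. For $y\in L_1$, the value $L(y\,dt)$ is finite exactly when

$$\int_\Omega y\cdot D\zeta\,dt=-\int_\Omega a\zeta\,dt\tag{33}$$

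for all $\zeta\in C^1$ vanishing on $\Gamma$. The approximation used in Theorem 2.1 extends (33) to Lipschitz $\zeta$ vanishing on $\Gamma$. In that case $L=-\int\max_{z\in G(t)}y\cdot z\,dt$, while $I^*=-\int y\cdot Dx^*\,dt$ for any minimizer $x^*$. Thus $y\,dt$ solves $(\overline D)$ if and only if (33) holds and $y(t)$ lies a.e. in the normal cone of $G(t)$ at $Dx^*(t)$.

**EXAMPLE 5.1** *In* (B2), *$C^{1,1}$ cannot be replaced by $C^{1,\beta}$ for any $\beta\in(0,1)$, either in $t$ or in $z$.*

The mechanism is the branching of geodesics, known from Hartman and Wintner (1951). Let $\Omega$ be the unit disc, $\Gamma=\partial\Omega\cup\{0\}$, and

$$H(t,z)=z_1^2+\Psi(z_2)-1-P(t_2),$$

where either

$$\Psi(u)=u^2,\quad P(u)=|u|^{1+\beta},\qquad\text{or}\qquad\Psi(u)=u^2+|u|^{1+\beta},\quad P(u)=u^2.$$

Let $U$ be a large disc and $g(t,\cdot)$ the projection onto $G(t)=\{H(t,\cdot)\le0\}$.

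Let $W$ be the even $C^1$ function, increasing for $u>0$, with $W(0)=0$ and $\Psi(W')=P$. Then $\hat x=t_1+W(t_2)$ satisfies $H(t,D\hat x)=0$, with normal field $N=(2,\Psi'(W'(t_2)))$. As $u\downarrow0$, the quantity $\Psi'(W'(u))$ is of exact order $u^{(1+\beta)/2}$ in the first case and $u^{2\beta/(1+\beta)}$ in the second. Both exponents are less than one, so

$$\Sigma(u)=\int_0^u\frac{2\,du'}{\Psi'(W'(u'))}<\infty.$$

Let $x^*$ be $\hat x$ truncated between $\pm(1-|t|)/2$. It is admissible. For small $\ell\in(0,1)$ it equals $\hat x$ near the closure of $Q=\{\Sigma(|t_2|)<t_1<\ell\}$. Take $a\in C_c^\infty(Q)$ with $a\le0$ and $a\not\equiv0$.

Each point of $Q$ is reached from the origin by an integral curve of $N$ in $\overline Q$, which follows first the axis and then a level curve of $t_1-\Sigma(|t_2|)$. Along it, $Dx\cdot N\le Dx^*\cdot N$ for every admissible $x\in C^1$. Hence $x\le x^*$ on $Q$, and $x^*$ is optimal by Theorem 2.1.

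Suppose that $y\,dt$ solves $(\overline D)$. Then $y$ is a nonnegative multiple of $N$ on $Q$. The Lipschitz function

$$\zeta^\varepsilon=\big(t_1-\Sigma(\max\{|t_2|,\varepsilon\})\big)^+(\ell-t_1)^+$$

satisfies $y\cdot D\zeta^\varepsilon\le0$ for $|t_2|>\varepsilon$ and $y\cdot D\zeta^\varepsilon\le|y|$ elsewhere. By (33),

$$0<\lim_{\varepsilon\to0}\int|a|\,\zeta^\varepsilon\,dt\le\lim_{\varepsilon\to0}\int_{\{|t_2|<\varepsilon\}}|y|\,dt=0,$$

a contradiction. So no dual solution is absolutely continuous.

**EXAMPLE 5.2** *Condition* (B1) *cannot be omitted.*

Let $\Omega=\{1\le|t|\le2\}\subset\mathbb R^2$, $\Gamma=\{(1,0)\}$, $a=-1$, and let $G(t)$ be the unit disc. The minimizer $x^*$ is the geodesic distance from $\Gamma$ in $\Omega$.

In the region $\arccos(1/|t|)<\arg t<1$, shortest paths follow the inner circle and leave it along a tangent. On these tangents $\arg t$ increases and $\arg t-\arccos(1/|t|)$ is constant. For a solution $y\,dt$, the functions

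$$\zeta^\varepsilon=\Big(\arg t-\arccos\frac1{\max\{|t|,1+\varepsilon\}}\Big)^+(1-\arg t)^+$$

would thus satisfy $y\cdot D\zeta^\varepsilon\le|y|\,1_{\{|t|<1+\varepsilon\}}$. This contradicts (33) as before.

**EXAMPLE 5.3** *The exponent $q=m/(m-1)$ cannot be reached in general.*

Let $\Omega$ and $G(t)$ be the unit ball, $\Gamma=\partial\Omega\cup\{0\}$ and $a=-1$. Then $x^*=\min\{|t|,1-|t|\}$, and

$$y=\big((2|t|)^{-m}-1\big)\,t/m$$

satisfies the criterion above. By Theorem 3.2(c) it is the only dual solution, and it does not belong to $L_{m/(m-1)}$.

**EXAMPLE 5.4** *Convexity of $f_0$ in $\xi$ alone does not give strong duality.*

Let $\Omega$ be the unit disc, $\Gamma=\partial\Omega$, $\varphi=0$, $n=1$ and $A=0$. Take

$$U=\{v_1^2+v_2^2\le1,\ |v_3|\le1\},\qquad g=(v_1,v_2),\qquad f_0=\xi v_3,\qquad h_1=\xi^2-4.$$

Assumptions (V1)–(V10) of Pickenhain (2002) hold. Here $F=-|\xi|$, so

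$$I^*=-\int_\Omega(1-|t|)\,dt=-\pi/3.$$

Let $x=1-|t|^2$. For all dual variables,

$$L(\nu,\sigma)\le\tfrac12\big[\Phi(x,0,\nu,\sigma)+\Phi(-x,0,\nu,\sigma)\big]\le-\int_\Omega x\,dt=-\pi/2.$$

The gap persists if the states are confined to any ball containing $\pm x$.

## References

ALVAREZ, F. and FLORES, S. (2015) Existence and approximation for variational problems under uniform constraints on the gradient by power penalty. *SIAM J. Math. Anal.*, **47**.

AMBROSIO, L., FUSCO, N. and PALLARA, D. (2000) *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press, Oxford.

BECK, L., BULÍČEK, M., MÁLEK, J. and SÜLI, E. (2017) On the existence of integrable solutions to nonlinear elliptic systems and variational problems with linear growth. *Arch. Ration. Mech. Anal.*, **225**, 717–769.

BOUCHITTÉ, G. and BUTTAZZO, G. (2001) Characterization of optimal shapes and masses through Monge–Kantorovich equation. *J. Eur. Math. Soc.*, **3**, 139–168.

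BREZIS, H. (1972) Multiplicateur de Lagrange en torsion élasto-plastique. *Arch. Ration. Mech. Anal.*, **49**, 32–40.

CIOSMAK, K.J. (2021) Matrix Hölder's inequality and divergence formulation of optimal transport of vector measures. arXiv:2109.06588.

DE PASCALE, L., EVANS, L.C. and PRATELLI, A. (2004) Integral estimates for transport densities. *Bull. London Math. Soc.*, **36**, 383–395.

DIPERNA, R.J. and LIONS, P.-L. (1989) Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.*, **98**, 511–547.

DWEIK, S. (2016) Optimal transportation with boundary costs and summability estimates on the transport density. arXiv:1609.08418.

DWEIK, S. and GÓRNY, W. (2021) Optimal transport approach to Sobolev regularity of solutions to the weighted least gradient problem. arXiv:2112.13920.

EKELAND, I. and TEMAM, R. (1976) *Convex Analysis and Variational Problems.* North-Holland, Amsterdam.

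FELDMAN, M. and MCCANN, R.J. (2002) Uniqueness and transport density in Monge's mass transportation problem. *Calc. Var. Partial Differential Equations*, **15**, 81–113.

HARTMAN, P. and WINTNER, A. (1951) On the problems of geodesics in the small. *Amer. J. Math.*, **73**, 132–148.

KOCH, L. and KRISTENSEN, J. (2022) On the validity of the Euler–Lagrange system without growth assumptions. arXiv:2203.00333.

PICKENHAIN, S. (2002) Duality theory for state-constrained control problems governed by a first order PDE system. *Control and Cybernetics*, **31** (3).

PICKENHAIN, S. and WAGNER, M. (2000) Pontryagin's principle for state-constrained control problems governed by a first-order PDE system. *J. Optim. Theory Appl.*, **107**, 297–330.

SANTAMBROGIO, F. (2009) Absolute continuity and summability of transport densities: simpler proofs and new estimates. *Calc. Var. Partial Differential Equations*, **36**, 343–354.

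STEIN, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.

WAGNER, M. (2009) Pontryagin's maximum principle for multidimensional control problems in image processing. *J. Optim. Theory Appl.*, **140**, 543–576.
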